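# Evaluation Complexity of Stationary Points for System Failure Probability Functions: The Exponent 7/2 up to Dimension Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the evaluations needed to find an $\epsilon$-stationary design when the objective or a constraint is a system failure probability, written as an average over directions of a max-min of component terms. These terms are assumed to have bounded, Lipschitz continuous gradients in the $n$ design variables. Ties between failure modes are allowed. If an evaluation returns all component values and gradients, then $O(n\epsilon^{-7/2}\log(1/\epsilon))$ evaluations suffice for every cut-set structure, given a feasible start. Auxiliary computations are not counted. For minimizing the failure probability of a series system over a convex set, the active component alone gives the bound $O(n^2\epsilon^{-7/2}\log^2(1/\epsilon))$. This bound holds for any expectation of Lipschitz, weakly convex functions whose samples can be reevaluated, and it improves the known rate $\epsilon^{-4}$ when $n$ is well below $\epsilon^{-1/4}$. Conversely, every randomized algorithm needs order $\epsilon^{-7/2}$ evaluations on some two-component series system with $n=O(\log^2(1/\epsilon))$. Hence, $7/2$ is the best exponent in any bound that is polynomial in $n$.

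**Keywords** Stochastic optimization · Oracle complexity · Weakly convex functions · Directional simulation · Reliability-based optimal design

## 1 Introduction

This paper concerns the computational cost of designing a structure that can fail in several ways. Let $X\subset\mathbb R^n$ be a closed set of designs, $c$ a continuous cost function, and $p$ a failure probability. We consider the problems

$$(\mathbf P)\quad\min\{c(x)\mid p(x)\le q,\ x\in X\},\qquad\qquad(\mathbf P_0)\quad\min\{p(x)\mid x\in X\}.$$

The uncertainty is a standard normal $m$-vector $u$. Given performance functions $g_1,\dots,g_K$ and cut sets $\mathbf C_i\subset\{1,\dots,K\}$, $i\in\mathbf I$, we have

$$p(x)=\mathbb P\Big[\bigcup_{i\in\mathbf I}\bigcap_{k\in\mathbf C_i}\{g_k(x,u)\le0\}\Big].\tag{1}$$

In a series system, every cut set has one element. Evaluating the performance functions requires a structural analysis, so we measure cost by the number of such evaluations.

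Royset and Polak [1] extended their sample average algorithm for one performance function [2] to (1). They assumed that, at each design, two failure modes are tied with probability zero, and they proved almost sure convergence to stationary points. Recent work gives uniform laws for sample subdifferentials in more general settings [3]. These results do not say how many evaluations are needed, or whether a system is inherently more expensive to optimize than a single component.

General stochastic optimization supplies partial answers. For one smooth component, variance reduction reaches accuracy $\epsilon$ in $(\mathbf P_0)$ over a convex set with $O(\epsilon^{-3})$ evaluations [4, 5]. This rate is optimal in high dimension [6]. For a system, the sample gradients jump when the active mode changes, and these methods lose their guarantee.

A series system has weakly convex sample functions, for which the standard bound is $O(\epsilon^{-4})$ [7, 8]. For general Lipschitz samples, the method of [9] gives the same order for a weaker notion of stationarity. The lower bound of order $\epsilon^{-4}$ in [6] uses a dimension that is polynomial in $1/\epsilon$, so it leaves room for improvement when there are few design variables. Variance-reduced prox-linear methods [10] treat a nonsmooth function applied outside the expectation, whereas here it is applied inside. The low-dimensional method of [11] uses exact gradients.

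We show that, when factors polynomial in $n$ are allowed and the components have bounded, Lipschitz gradients, the optimal exponent for systems is $7/2$. Thus, passing from one component to two has an unavoidable price, and further components do not raise the exponent. The upper bounds need no assumption on ties, and the lower bound holds even under the assumptions of [1]. The results also identify $7/2$ as the optimal exponent, in the same sense, for stochastic weakly convex minimization with reusable samples.

Informally, the exponent arises as follows. A descent path with slope $\epsilon$ can have length $1/\epsilon$, and detecting that slope takes $\epsilon^{-2}$ samples. Linearized components remain accurate to within $\epsilon$ over a distance $\sqrt\epsilon$, so the large sample must be renewed only $\epsilon^{-3/2}$ times. On the other hand, two nearly tied modes can exchange roles unpredictably over the same distance.

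We use several existing ideas. Telescoping estimators come from multilevel Monte Carlo [12], and a tree-based schedule for gradient estimates appears in [13]. Affine corrections of cheaper models are used in [14, 15], and certificates extracted from cutting planes in [16]. Chains of hidden directions are used in [17], and masking the next direction by noise in [6]. Lower bounds for stationary points in low dimension go back to [18].

Section 2 gives the assumptions and the notion of stationarity. Section 3 treats general systems, and Sect. 4 treats series systems and weakly convex functions. Section 5 proves the lower bound.

## 2 Failure Probability

We use directional simulation [19]. Let $w$ be uniformly distributed on the unit sphere of $\mathbb R^m$, let $E$ denote expectation, and let $\chi^2_m$ be the chi-square distribution function. All functions are assumed measurable.

**Assumption 2.1** On a convex set containing $X$, the following hold for all $k$ and $w$:

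(i) $\{r\ge0\mid g_k(x,rw)\le0\}=[r_k(x,w),\infty)$ for some $r_k(x,w)\in(0,\infty]$.

(ii) The function $\phi_k(x,w)=1-\chi_m^2(r_k^2(x,w))$ is differentiable in $x$. Its gradient has norm at most one and is 1-Lipschitz in $x$.

Part (i) is the star-shape condition of [1]. As in Proposition 2.1 of [1], conditioning on $w$ gives

$$p(x)=E[\phi(x,w)],\qquad\phi(x,w)=\max_{i\in\mathbf I}\min_{k\in\mathbf C_i}\phi_k(x,w).\tag{2}$$

Part (ii) strengthens the smoothness required in [1]. Other bounds are reduced to one by rescaling $x$. We assume nothing about ties, so $p$ may be nonsmooth.

A *full evaluation* at $(x,w)$, with $x\in X$, returns $\phi_k(x,w)$ and $\nabla_x\phi_k(x,w)$ for all $k$. Section 4 uses less information.

**Assumption 2.2** The set $X$ is convex, and $p(x)=E[\phi(x,w)]$ for some distribution that can be sampled. Each $\phi(\cdot,w)$ is 1-Lipschitz on $X$. An *active evaluation* at $(x,w)$ returns $\phi(x,w)$ and a vector $\gamma(x,w)$ of norm at most one such that

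$$\phi(y,w)\ge\phi(x,w)+\gamma(x,w)^T(y-x)-\|y-x\|^2/2,\qquad y\in X.\tag{3}$$

The same $w$ may be evaluated at several points of $X$.

A series system on a convex set satisfies Assumption 2.2 whenever it satisfies Assumption 2.1. One takes $\gamma$ to be the gradient of an active component.

We write $B(x,\rho)=\{y\in X\mid\|y-x\|\le\rho\}$.

**Definition 2.1** A point $x\in X$ is *$\epsilon$-stationary* for $(\mathbf P_0)$ if

$$p(y)-p(x)\ge-2\epsilon^2\quad\text{for all }y\in B(x,\epsilon).$$

It is *$\epsilon$-stationary* for $(\mathbf P)$ if there is a $q'\in[q-3\epsilon,q]$ such that $p(x)\le q'$ and

$$\max\{c(y)-c(x),\ p(y)-q'\}\ge-2\epsilon^2\quad\text{for all }y\in B(x,\epsilon).$$

The definition implies the usual criteria. For $(\mathbf P_0)$, a minimizer of $p+3\epsilon\|\cdot-x\|$ on $B(x,\epsilon)$ lies within $2\epsilon/3$ of $x$. At that point, no feasible unit direction has slope below $-3\epsilon$.

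Under Assumption 2.2, the criterion of [7] is the distance $\rho$ from $x$ to the minimizer $\hat x$ of $p+\|\cdot-x\|^2$ on $X$. This function is 1-strongly convex. If $\rho>\epsilon$, a step of length $\epsilon$ toward $\hat x$ therefore lowers $p$ by at least $\epsilon\rho/2$. Hence, $\epsilon$-stationarity implies $\rho\le4\epsilon$.

For $(\mathbf P)$ with continuously differentiable $c$ and $p$, and with $X$ given by continuously differentiable inequalities, limits of $\epsilon$-stationary points as $\epsilon\to0$ satisfy the F. John conditions. Otherwise, a common descent direction would give a decrease proportional to $\epsilon$.

Both algorithms use the same parameters. Let $\epsilon\in(0,1/4]$ and $\alpha\in(0,1)$. Let $x_0$ be feasible, and let $\Delta\ge1$ bound the objective value at $x_0$ minus the optimal value. Set

$$\Lambda=n\log(1/\epsilon)+\log(\Delta/\alpha),\qquad J=\lfloor\log_2\epsilon^{-1/2}\rfloor,$$

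and, for $j=0,\dots,J$,

$$\rho_j=2^j\epsilon,\qquad\eta_j=2^{(j-J)/4}/100,\qquad N_j=\big\lceil C_*\Lambda\epsilon^{-2}2^{3(j-J)/2}\big\rceil,\tag{4}$$

where $C_*$ is a sufficiently large absolute constant. Since $\sqrt\epsilon/2<\rho_J\le\sqrt\epsilon$, we have

$$\sum_j\eta_j\le\frac1{15},\qquad\frac{\epsilon^3}{1000}\le\frac{\eta_j\epsilon^2}{10},\qquad\frac\Lambda{N_j}\le\frac{10^4\eta_j^2\epsilon^3}{C_*\rho_j^2},\qquad\frac{\Lambda}{N_J}\le\frac{\epsilon^2}{C_*},\tag{5}$$

$$\sum_jN_j=O(\Lambda\epsilon^{-2}),\qquad\sum_jN_j/\rho_j=O(\Lambda\epsilon^{-5/2}).\tag{6}$$

All constants in $O(\cdot)$ are absolute. For a finite sample $S$, we write $E_S$ for the average over $S$.

Sampling errors are controlled by Proposition 7.1 in the Appendix, applied conditionally on the past whenever a sample is drawn. The counts below show that, as long as no application has failed, each algorithm uses at most $100\Delta\epsilon^{-2}$ applications. The probability that any fails is thus at most $100\Delta\epsilon^{-2}e^{-10\Lambda}\le\alpha$. In Sects. 3 and 4 we argue on the event that none fails.

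## 3 Algorithm for General Systems

For $a\in X$, we linearize the components and keep the system logic:

$$\phi^a(y,w)=\max_{i\in\mathbf I}\min_{k\in\mathbf C_i}\{\phi_k(a,w)+\nabla_x\phi_k(a,w)^T(y-a)\}.$$

One full evaluation determines this function of $y$. It is 1-Lipschitz, and

$$|\phi^a(y,w)-\phi(y,w)|\le\|y-a\|^2/2,\qquad y\in X.\tag{7}$$

Given points $a_j$ and samples $S_j$, we define

$$P(y)=E_{S_J}[\phi^{a_J}(y,w)]+\sum_{j=0}^{J-1}E_{S_j}[\phi^{a_j}(y,w)-\phi^{a_{j+1}}(y,w)].\tag{8}$$

**Algorithm 3.1** (for $(\mathbf P)$ or $(\mathbf P_0)$)

**Parameters** As in (4).

**Data** A feasible point $x_0$.

**Step 0** Set $t=0$.

**Step 1** For $j=J,\dots,0$, if $2^j$ divides $t$, set $a_j=x_t$ and draw a new independent sample $S_j$ of size $N_j$. Evaluate it at $a_j$ and, if $j<J$, at $a_{j+1}$.

**Step 2** Form (8), and set $\hat p=E_{S_J}[\phi^{a_J}(x_t,w)]$. Consider the conditions

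$$\text{(a)}\ \ P(y)\le P(x_t)-\epsilon^2,\qquad\text{(b)}\ \ c(y)\le c(x_t)-\epsilon^2.$$

For $(\mathbf P_0)$, require (a). For $(\mathbf P)$, require (b), and also require (a) if $\hat p>q-2\epsilon$.

**Step 3** If some $y\in B(x_t,\epsilon)$ meets the requirements, set $x_{t+1}=y$, increase $t$ by one, and go to Step 1. Else, return $x_t$.

Step 3 uses no evaluations. It is in general a nonconvex problem, and we do not bound its arithmetic cost.

**Lemma 3.1** *Suppose that Assumption 2.1 holds. At every iteration, $|\hat p-p(x_t)|\le\epsilon$ and*

$$|P(y)-P(x_t)-p(y)+p(x_t)|\le3\epsilon^2/4,\qquad y\in B(x_t,\epsilon).\tag{9}$$

*Proof* Steps have length at most $\epsilon$. Hence, $B(x_t,\epsilon)\subset B(a_j,\rho_j)$, and $\|a_j-a_{j+1}\|\le\rho_j$ for $j<J$.

By (7), the $j$th difference in (8) is bounded by $3\rho_j^2$ on $B(a_j,\rho_j)$. By (5) and $\rho_j\le\sqrt\epsilon$,

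$$\rho_j^2\sqrt{\Lambda/N_j}\le100\,\eta_j\epsilon^2/\sqrt{C_*}.$$

Proposition 7.1 shows that the sampling error of this term is at most $\eta_j\epsilon^2$, uniformly on $B(a_j,\rho_j)$.

Next, apply the proposition to $\phi^{a_J}(y',w)-\phi^{a_J}(y,w)$, for $y,y'\in B(a_J,\rho_J)$ with $\|y-y'\|\le\epsilon$. This variable is bounded by $\epsilon$, so its sampling error is at most $\eta_J\epsilon^2$.

With exact expectations, (8) telescopes to $E[\phi^{x_t}(y,w)]$. By (7), the left side of (9) is therefore at most $\epsilon^2/2+2\epsilon^2\sum_j\eta_j\le3\epsilon^2/4$.

Finally, $|\phi^{a_J}|\le2$ on $B(a_J,\rho_J)$, so its uniform sampling error is at most $\epsilon/2$. Its bias is at most $\rho_J^2/2\le\epsilon/2$. □

**Theorem 3.1** *Suppose that Assumption 2.1 holds and that $x_0$ is feasible. With probability at least $1-\alpha$, Algorithm 3.1 returns an $\epsilon$-stationary point of $(\mathbf P)$, respectively $(\mathbf P_0)$, after $O(\Delta\Lambda\epsilon^{-7/2})$ full evaluations.*

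*Proof* By (9), condition (a) implies $p(y)\le p(x_t)-\epsilon^2/4$, and its failure implies $p(y)>p(x_t)-2\epsilon^2$. For $(\mathbf P_0)$, the algorithm thus takes at most $4\Delta\epsilon^{-2}$ steps and returns an $\epsilon$-stationary point.

Now, consider $(\mathbf P)$. If $\hat p\le q-2\epsilon$, then $p(x_t)\le q-\epsilon$, and all of $B(x_t,\epsilon)$ is feasible. Otherwise, (a) preserves feasibility. Every step lowers $c$ by at least $\epsilon^2$, so there are at most $\Delta\epsilon^{-2}$ steps. At termination, Definition 2.1 holds with $q'=q$ in the first case and with $q'=p(x_t)>q-3\epsilon$ in the second.

In both problems there are $T\le5\Delta\epsilon^{-2}$ iterations. The number of evaluations is at most $\sum_j2N_j(T\epsilon/\rho_j+1)$, and (6) gives the result. □

## 4 Algorithm for Series Systems

An active evaluation does not show where the next change of mode occurs, so the model $\phi^a$ is unavailable. We subtract an affine function from each sample instead. The next lemma either finds descent or selects these functions so that the remainders are nonnegative and have small mean. Such remainders also have small variance.

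**Lemma 4.1** *Suppose that Assumption 2.2 holds. Let $M(y)=L(y)+E_S[\phi(y,w)]$, where $L$ is a known affine function with $\|\nabla L\|\le4J$. Let $a\in X$ and $\rho\in[\epsilon,1]$. With $O(|S|\,n\log(1/\epsilon))$ active evaluations, one can find one of the following:*

(i) *A point $y\in B(a,\rho)$ with $M(y)\le M(a)-\rho^2$.*

(ii) *Affine functions $\ell_w$, $w\in S$, with $\|\nabla\ell_w\|\le2$, such that the remainders $D_w(y)=\phi(y,w)+\|y-a\|^2/2-\ell_w(y)$ satisfy*

$$D_w(y)\ge0,\qquad E_S[D_w(y)]\le M(y)-M(a)+7\rho^2/4,\qquad y\in B(a,\rho).\tag{10}$$

*Proof* By (3), an evaluation at a point of $B(a,\rho)$ gives an affine minorant of $\phi(\cdot,w)+\|\cdot-a\|^2/2$. It is exact at that point and has slope at most two. Hence, $\Psi=M+\|\cdot-a\|^2/2$ is convex, and $|S|$ evaluations give a tangent of $\Psi$.

We apply the center-of-gravity method to $\Psi$ on $B(a,\rho)$, within the affine hull of that set. After $i$ steps, the error of the best point is at most $(1-1/e)^{i/n}$ times the oscillation of the function (Theorem 2.1 in [20]). Let $\check\Psi$ be the maximum of the collected tangents. It is consistent with all answers received, so the guarantee also applies to $\check\Psi$, whose oscillation is at most $2\rho(2+4J)$. After $O(n\log(1/\epsilon))$ steps, the best point $y$ therefore satisfies

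$$\Psi(y)\le\min_{B(a,\rho)}\check\Psi+\rho^2/4.$$

If $\Psi(y)\le M(a)-\rho^2$, then (i) holds. Otherwise, $\check\Psi\ge M(a)-5\rho^2/4$ on $B(a,\rho)$. By the minimax theorem, some convex combination of the tangents has the same lower bound. Let $\ell_w$ be the corresponding combination of the minorants for $w$. Then $D_w\ge0$ and $L+E_S[\ell_w]\ge M(a)-5\rho^2/4$, which gives (10). □

We call this procedure a *test* of $(M,a,\rho)$. Its outcome is a *move* in case (i) and a *certificate* in case (ii).

**Algorithm 4.1** (for $(\mathbf P_0)$)

**Parameters** As in (4).

**Data** $x_0\in X$.

**Step 0** Set $x=x_0$ and $j=J$.

**Step 1** If $j=J$, draw a new independent sample $S_J$ of size $N_J$, and set $M_J=E_{S_J}[\phi(\cdot,w)]$.

**Step 2** Test $(M_j,x,\rho_j)$. For a move $y$, go to Step 3. For a certificate, go to Step 4.

**Step 3** Set $x=y$. If $\|x-a_i\|>\rho_i/2$ for some $i>j$, replace $j$ by the largest such $i$. Go to Step 1.

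**Step 4** If $j=0$, return $x$. Else, set $a_j=x$, draw $S_{j-1}$ of size $N_{j-1}$ uniformly with replacement from $S_j$, and set

$$M_{j-1}=M_j+E_{S_{j-1}}[D_w]-E_{S_j}[D_w].\tag{11}$$

Decrease $j$ by one, and go to Step 2.

In (11), the terms $E_{S_j}[\phi(\cdot,w)]$ cancel. Thus, $M_{j-1}$ equals $E_{S_{j-1}}[\phi(\cdot,w)]$ plus a known affine function, whose slope grows by at most four per level. Lemma 4.1 applies at every test.

**Lemma 4.2** *Suppose that Assumption 2.2 holds, and let $M_{j-1}$ be given by (11). Let $y,y'\in B(a_j,\rho_j)$, with $M_j(y)\le M_j(a_j)$, and let $\rho\ge\max\{\epsilon,\|y-y'\|\}$. Write $U_i=M_i(y')-M_i(y)$. Then*

$$\min\{U_j,U_{j-1}\}\le-\eta_j\rho^2\quad\Longrightarrow\quad|U_j-U_{j-1}|\le\eta_j\rho^2.\tag{12}$$

*Proof* The difference $U_{j-1}-U_j$ is the sampling error of $Z=D_w(y')-D_w(y)$ when $w$ is drawn from $S_j$. The remainders are nonnegative and 4-Lipschitz on $B(a_j,\rho_j)$. Hence, $|Z|\le4\rho$ and $|Z|\le D_w(y)+D_w(y')$. Multiplying these bounds and using (10), we obtain

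$$E_{S_j}[Z^2]\le4\rho\big(4\rho_j^2+(U_j)_+\big),$$

where $(\cdot)_+$ is the positive part. Put $\kappa=\Lambda/N_{j-1}$. Proposition 7.1 and the arithmetic-geometric mean inequality give

$$|U_j-U_{j-1}|\le O\big(\rho_j\sqrt{\kappa\rho}+\kappa\rho\big)+(U_j)_+/2+\epsilon^3/1000.$$

By (5), $\kappa=O(\eta_j^2\epsilon^3/(C_*\rho_j^2))$. Since $\rho,\rho_j\ge\epsilon$, a large $C_*$ yields

$$|U_j-U_{j-1}|\le\eta_j\rho^2+(U_j)_+/2.$$

If $U_j>0$, this implies $U_{j-1}>-\eta_j\rho^2$. The hypothesis of (12) thus forces $U_j\le0$, and the conclusion follows. □

**Theorem 4.1** *Suppose that Assumption 2.2 holds. With probability at least $1-\alpha$, Algorithm 4.1 returns an $\epsilon$-stationary point of $(\mathbf P_0)$ after $O(\Delta\Lambda\,n\log(1/\epsilon)\,\epsilon^{-7/2})$ active evaluations.*

*Proof* Each $M_J$ is used only within distance $\rho_J$ of the point at which $S_J$ was drawn. For $y,y'$ in this ball and $\rho\ge\max\{\epsilon,\|y-y'\|\}$, Proposition 7.1 and (5) give

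$$|M_J(y')-M_J(y)-p(y')+p(y)|\le\eta_J\rho^2.\tag{13}$$

First, we show by induction that, whenever a test is made at level $j$,

$$\|x-a_i\|\le\rho_i/2\quad\text{and}\quad M_i(x)\le M_i(a_i),\qquad i>j.\tag{14}$$

Step 4 establishes both properties at a new level, and Step 3 enforces the first. In particular, $B(x,\rho_j)\subset B(a_i,\rho_i)$ for $i>j$. A move lowers $M_j$ by at least $\rho_j^2$. Apply (12) with $\rho=\rho_j$ at the levels $j+1,\dots,J$ in turn, and then apply (13). The accumulated error is less than $\rho_j^2/4$, so the hypothesis of (12) holds at each stage. Every $M_i$ with $i>j$ decreases, which preserves (14). Moreover, $p$ decreases by at least $\rho_j^2/2$.

Next, suppose that the algorithm returns $x$ and that $p(y)<p(x)-2\epsilon^2$ for some $y\in B(x,\epsilon)$. Apply (13), and then (12) at the levels $J,\dots,1$, with $\rho=\epsilon$. We obtain $M_0(y)<M_0(x)-7\epsilon^2/4$, which contradicts (10). Hence, $x$ is $\epsilon$-stationary.

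Finally, we count tests. A move at level $j$ lowers $p$ by at least $\epsilon\rho_j/2$. The radii of all moves therefore sum to at most $R=2\Delta/\epsilon$, and at most $R/\rho_j$ tests at level $j$ give a move.

A return from a lower level to level $i$ requires travel of more than $\rho_i/2$ since $a_i$ was set. There are thus at most $2R/\rho_i$ such returns. Any two certificates at level $j\ge1$ are separated by a return to some level $i\ge j$, and there is only one certificate at level zero. The number of tests at level $j$ is consequently at most

$$R/\rho_j+1+\sum_{i\ge j}2R/\rho_i\le5R/\rho_j+1.$$

Each costs $O(N_jn\log(1/\epsilon))$ evaluations, and (6) completes the proof. □

## 5 Worst-Case Example

In this section, an algorithm may be randomized and may choose both $x\in X$ and $w$ adaptively.

**Theorem 5.1** *There is an absolute constant $c_0>0$ such that, for every sufficiently small $\epsilon$, there are $n=O(\log^2(1/\epsilon))$, $m=O(\log(1/\epsilon))$, and a convex compact set $X\subset\mathbb R^n$ with the following property. For every algorithm that makes at most $c_0\epsilon^{-7/2}$ full evaluations, there is a two-component series system satisfying Assumption 2.1 on which, with probability at least $3/4$, the output is not $\epsilon$-stationary for $(\mathbf P_0)$. At every design, the two components are tied with probability zero. The same statement holds for $(\mathbf P)$, with a linear cost, a known feasible point, and $\Delta=1$.*

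We construct a descent path with many gates. Passing a gate requires estimating a hidden direction from weakly biased signs, where each sign records which of the two modes is active. A binary tree allows all gates to share a small number of variables.

Fix smooth functions $\tau,\sigma_-,\sigma_+:\mathbb R\to[0,1]$ as follows:

- $\tau$ is nondecreasing, vanishes on $(-\infty,1/4]$, and has $\tau'\ge1$ on $[1/2,3/4]$.
- $\sigma_-$ is nonincreasing, equals one on $(-\infty,1/2]$, and vanishes on $[5/8,\infty)$.
- $\sigma_+$ is nondecreasing, vanishes on $(-\infty,5/8]$, and equals one on $[3/4,\infty)$.

Let $C_1=2+\|\tau'\|_\infty+4\|\sigma_+'\|_\infty+2\|\sigma_-'\|_\infty$, and fix a power of two $A\ge16C_1^2$. Let $\delta=4^{-l}$ for a large integer $l$. Put $h_0=l+\log_2A$, $H=h_0+3l$, and

$$\lambda_h=2^h\delta\quad(0\le h\le h_0),\qquad\lambda_h=2^{(h-h_0)/3}A\sqrt\delta\quad(h_0\le h\le H).$$

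Thus, $\lambda_0=\delta$ and $\lambda_H=A$.

Consider a tree with its root at height $H$ and its leaves at height zero. Every internal node $\nu$ has a right child $\nu^+$. Nodes above height $h_0$ also have a left child $\nu^-$. There are $T=\delta^{-3/2}$ leaves. We regard the root as a right node.

For each height $h$ and each side, left or right, the design has one block of $d$ variables, restricted to the ball of radius $\lambda_h$ about zero. The set $X$ is the product of these balls. The block shared by all leaves is denoted by $z$, so $\|z\|\le\delta$. Each node has an independent, uniformly distributed *key* $v_\nu\in\{\pm d^{-1/2}\}^d$. For $\nu$ of height $h$, let

$$s_\nu=v_\nu^Tx_{[\nu]}/\lambda_h\in[-1,1],$$

where $x_{[\nu]}$ is the block with the height and side of $\nu$.

Let $\Gamma_0=0$, $\Gamma_h=\Gamma_{h-1}+3\lambda_h$ for $1\le h\le h_0$, and $\Gamma_h=2\Gamma_{h-1}+4\lambda_h$ for $h>h_0$. Set $G_\nu=0$ at the leaves. At an internal node of height $h$, define

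$$R_\nu=G_{\nu^+}-\lambda_{h-1}\tau(s_{\nu^+})-\lambda_h\sigma_+(s_{\nu^+})(1+s_\nu).\tag{15}$$

If $\nu$ has one child, set $G_\nu=R_\nu$. Otherwise, set

$$G_\nu=\sigma_-(s_{\nu^-})(G_{\nu^-}+\Gamma_{h-1})+\sigma_+(s_{\nu^-})(R_\nu-\Gamma_{h-1})-\lambda_{h-1}\tau(s_{\nu^-}).\tag{16}$$

By induction, $|G_\nu|\le\Gamma_h$. We write $G=G_{\rm root}$.

Define weights by $W_{\rm root}=1$, by $W_{\nu^\pm}=W_\nu\sigma_\pm(s_{\nu^-})$ at nodes with two children, and by $W_{\nu^+}=W_\nu$ at nodes with one child. Since $\sigma_-\sigma_+=0$, at most one weight at each height is nonzero. Where a weight vanishes, so do all its derivatives.

We now define the noise. Let $\mathcal O=\{\pm1\}^{m-2}$, and let $d$ be a power of two dividing $|\mathcal O|$. Assign to each $o\in\mathcal O$ a coordinate unit vector $\theta_o\in\mathbb R^d$, using every coordinate equally often. Given the keys, draw independent signs $\xi_{o,t}$, for $o\in\mathcal O$ and leaves $t$, with means $2d\delta\,\theta_o^Tv_t$. These means have magnitude $2\delta\sqrt d$. We will take $d=O(l)$, so this is less than one. Define

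$$\psi_\pm(x,o)=\pm\theta_o^Tz-2\delta\sum_{t:\ \xi_{o,t}=\pm1}W_t^2,\qquad F=\delta G+\tfrac12E_{\mathcal O}[\max\{\psi_+,\psi_-\}].\tag{17}$$

Write $\zeta_{o,t}=\xi_{o,t}\theta_o$ and $\bar\zeta_t=\frac12E_{\mathcal O}[\zeta_{o,t}]$. Wherever all leaf weights other than $W_t$ vanish,

$$F=\delta G-\bar\zeta_t^Tz+E_{\mathcal O}\big[(\zeta_{o,t}^Tz-\delta W_t^2)_+\big].\tag{18}$$

Given the keys, $\bar\zeta_t$ has mean $\delta v_t$ and mean square deviation at most $2^{-m}$. By Chebyshev's inequality and a union bound, a choice $m=O(l)$ ensures that, with probability at least $7/8$,

$$\|\bar\zeta_t-\delta v_t\|\le\delta/16\quad\text{for every leaf }t.\tag{19}$$

**Lemma 5.1** *The values, gradients, and Hessians of $\delta G$ and $\psi_\pm(\cdot,o)$ are bounded on $X$ by an absolute constant.*

*Proof* For $h\le h_0$, we have $\Gamma_h\le6\lambda_h$. For $h=h_0+i$ with $i\le3l$, we have $\Gamma_h=O(2^i\lambda_{h_0})$ and $2^{i/3}\le\delta^{-1/2}$. In both cases, $\delta\Gamma_h=O(\lambda_h^2)$.

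Unfolding the recursion gives $G=\sum_\nu W_\nu V_\nu$, where $V_\nu$ is $G_\nu$ with the functions $G_{\nu^\pm}$ replaced by zero. A term of height $j$ depends only on blocks of height at least $j-1$. Its value and its first and second partial derivatives in the variables $s$ are $O(\Gamma_j)$. At each point, at most one term of each height contributes.

The $\lambda_h$ grow geometrically. Hence, the gradient of $\delta G$ in a block of height $h$ is $O(\lambda_h)$, and its Hessian between blocks of heights $h\le h'$ is $O(\lambda_h/\lambda_{h'})$. The gradient bounds have a bounded sum, and the Hessian bounds have bounded row sums.

A leaf weight depends only on blocks of height at least $h_0$. Thus, $\|\nabla W_t\|=O(\delta^{-1/2})$ and $\|\nabla^2W_t\|=O(\delta^{-1})$. At most one leaf contributes to (17), which gives the bounds for $\psi_\pm$. □

**Lemma 5.2** *Suppose that (19) holds. At every point of $X$ with $s_{\rm root}<1/2$, there is a feasible unit direction along which the directional derivative of $F$ is at most $-\delta/24$.*

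*Proof* Starting at the root, we walk down the tree, keeping $W_\nu=1$ and $s_\nu<1/2$, until we select a node $\mu$. If we reach a leaf, we select it. At an internal node $\nu$, we use the first applicable rule:

1. If $\nu^-$ exists and $s_{\nu^-}<1/2$, go to $\nu^-$.
2. If $\nu^-$ exists and $s_{\nu^-}\le3/4$, select $\nu^-$.
3. If $s_{\nu^+}<1/2$, go to $\nu^+$.
4. If $s_{\nu^+}\le3/4$, select $\nu^+$.
5. Select $\nu$.

Let $\lambda$ be the radius of the block of $\mu$. Let $e$ be the feasible direction that equals $\lambda v_\mu-x_{[\mu]}$ in this block and zero elsewhere. Then $\|e\|\le2\lambda$, and $s_\mu$ increases along $e$ at the rate $1-s_\mu\in[1/4,2]$. Other nodes sharing this block have no effect, because their parents have weight zero and those weights do not depend on the block.

In (16), $G_{\nu^-}+\Gamma_{h-1}\ge0$ and $R_\nu-\Gamma_{h-1}\le0$. It follows from (15) and (16) that $G$ is nonincreasing in every variable $s$. Under Rules 2 and 4, the term containing $\tau(s_\mu)$ gives $\partial G/\partial s_\mu\le-\lambda$. Under Rule 5, the last term of (15) gives the same bound. Unless $\mu$ is a leaf, the derivative of $\delta G$ along $e$ is therefore at most $-\delta\lambda/4$.

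First, suppose that $\mu$ is a leaf $t$. Then $W_t=1$, so the last term of (18) vanishes for all $\|z\|\le\delta$. By (19),

$$F'(x;e)\le-\bar\zeta_t^Te\le-\delta^2/4+\delta^2/8=-\delta\lambda/8.$$

Next, suppose that $\mu$ is an internal node selected by Rule 4 or 5. It is either a right node or has $s_\mu<1/2$. Small steps along $e$ then change neither $z$ nor any weight, and $F'(x;e)\le-\delta\lambda/4$.

Finally, consider Rule 2, for which $\lambda\ge A\sqrt\delta$. If all leaf weights vanish, so do their derivatives, and the preceding bound holds. Otherwise, let $W=W_t>0$. Its derivative along $e$ has magnitude at most $C_1$.

If $W\le\sqrt\delta$, the last term of (18) has derivative at most $2C_1\delta^{3/2}\le\delta\lambda/8$. Hence, $F'(x;e)\le-\delta\lambda/8$.

If $W>\sqrt\delta$, we add to $e$ the vector $-\kappa z$ in the leaf block, where $\kappa=2C_1/W$. The new direction is feasible and has norm at most $3\lambda$. Whenever $\zeta_{o,t}^Tz\ge\delta W^2$, the derivative of $\zeta_{o,t}^Tz-\delta W^2$ along it is at most

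$$-\kappa\delta W^2+2C_1\delta W=0.$$

Thus, the last term of (18) has a nonpositive derivative, even at ties. The added motion raises the derivative of $\delta G-\bar\zeta_t^Tz$ by at most

$$\kappa\delta^2\big(\|\tau'\|_\infty+4\|\sigma_+'\|_\infty+2\big)\le2C_1^2\delta^{3/2}\le\delta\lambda/8.$$

In every case, we have a feasible direction of norm at most $3\lambda$ with derivative at most $-\delta\lambda/8$. □

Define a *query* at $(x,o)$ to return the values and gradients of $G$ and $\psi_\pm(\cdot,o)$ at $x$. Put $Q=\delta^{-2}/256$.

**Lemma 5.3** *For a suitable $d=O(l)$ and every algorithm making at most $TQ$ queries, with probability at least $7/8$ all queried points have $s_{\rm root}<1/4$.*

*Proof* Order the nodes recursively by listing the left subtree, then the right subtree, and then the node itself. Divide the queries into $T$ consecutive periods of length $Q$, one for each leaf in this order. Consider a modified run in which, during the period of leaf $t$, answers are computed with $s_\nu$ replaced by zero for all $\nu\ge t$.

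Suppose that a query in this period has $s_\nu<1/4$ for all $\nu\ge t$. Then its modified answer is the true answer. Indeed, $\tau$ and $\sigma_\pm$ are constant on $(-\infty,1/4]$. The only other occurrence of $s_\nu$ is multiplied by $\sigma_+(s_{\nu^+})$. This factor vanishes, because $\nu^+$ immediately precedes the internal node $\nu$ and hence $\nu^+\ge t$. It therefore suffices to show that, with probability at least $7/8$, every query of the modified run has this property.

During the period of $t$, all later leaves have modified weight zero. Through the end of that period, the run depends only on its internal randomness, the keys and signs of nodes before $t$, and at most $Q$ of the signs $\xi_{o,t}$. Keys of nodes $\nu>t$ are independent of these data. By Hoeffding's inequality, the probability that some query in the period has $s_\nu\ge1/4$ is at most $Qe^{-d/32}$.

Now, consider $\nu=t$. If the signs $\xi_{o,t}$ were fair and independent of $v_t$, the same bound would hold. Under this reference law, each newly read sign multiplies the likelihood ratio of the actual law by a factor with conditional second moment $1+4d\delta^2$. The second moment of the whole ratio is thus at most

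$$(1+4d\delta^2)^Q\le e^{d/64}.$$

By the Cauchy–Schwarz inequality, the actual probability is at most $\sqrt Q\,e^{-d/128}$.

The numbers of nodes, periods, and queries are polynomial in $1/\delta$. A union bound, with $d$ a sufficiently large power of two of order $l$, completes the proof. □

*Proof of Theorem 5.1* Let $o(w)$ be the sign pattern of $(w_1,\dots,w_{m-2})$. Choose a smooth function $\beta(w)\in[0,1]$ of these coordinates that is even in each, vanishes when any of them is near zero, and has mean $1/2$. Define the two components by

$$\phi_1=\frac12+\frac{\delta G(x)+\beta(w)\psi_+(x,o(w))}{C_2}+\frac{\epsilon^2w_m}2,\qquad\phi_2=\frac12+\frac{\delta G(x)+\beta(w)\psi_-(x,o(w))}{C_2}.$$

By Lemma 5.1, an absolute constant $C_2$ ensures that $|\phi_k-1/2|\le1/16$ and that the gradients and Hessians in $x$ have norm at most $1/2$. Let $\delta$ be the smallest number of the form $4^{-l}$ with $\delta\ge384C_2\epsilon$. Then $n=2(H+1)d=O(\log^2(1/\epsilon))$.

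Define $r_k$ by $1-\chi_m^2(r_k^2)=\phi_k$, and set

$$g_k(x,u)=1-\|u\|^2/r_k^2(x,u/\|u\|),\qquad g_k(x,0)=1.$$

These functions are continuously differentiable and satisfy Assumption 2.1. Their radial roots are bounded, and their radial derivatives at the roots are bounded away from zero. Given $x$ and $w_1,\dots,w_{m-2}$, a tie determines $w_m$, so it has probability zero. In particular, Assumptions 2.1 and 2.2 of [1] hold on $X$.

By symmetry, $o(w)$ is uniform and independent of $\beta(w)$. The series system therefore satisfies

$$|p-1/2-F/C_2|\le\epsilon^2/2.\tag{20}$$

One query determines a full evaluation. Regard the output as a final query, and choose $c_0$ so that $c_0\epsilon^{-7/2}+1\le TQ=\delta^{-7/2}/256$. By Lemma 5.3, with probability at least $3/4$, (19) holds and the output has $s_{\rm root}<1/4$. By averaging, some fixed choice of keys and signs gives at least this probability over the algorithm's randomness.

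On this event, let $x\in X$ be any point within $\epsilon$ of the output. Then $s_{\rm root}<1/2$ throughout $B(x,\epsilon/2)$. Let $y$ minimize $F+(\delta/48)\|\cdot-x\|$ on this set. By Lemma 5.2, $\|y-x\|=\epsilon/2$. Hence, $F(y)\le F(x)-\delta\epsilon/96$, and (20) gives

$$p(y)\le p(x)-3\epsilon^2.\tag{21}$$

This proves the assertion for $(\mathbf P_0)$.

For $(\mathbf P)$, add a variable $x^0\in[-1,1]$, subtract $x^0/8$ from both $\phi_k$, and set $c=x^0/2$ and $q=1/2$. Every point with $x^0=1$ is feasible, and every feasible point has $x^0\ge-1/2$. If the output is feasible, combine the move in (21) with a decrease of $x^0$ by $6\epsilon^2$. For small $\epsilon$, the combined move has length at most $\epsilon$. It lowers $c$ by $3\epsilon^2$ and the failure probability by at least $9\epsilon^2/4$. The output is therefore not $\epsilon$-stationary. □

The lower bound also covers the weaker criterion of [7]. Suppose that the proximal point $\hat x$ of the output lay within $\epsilon$ of it. Its minimizing property would give $p(y)\ge p(\hat x)-5\epsilon^2/4$ on $B(\hat x,\epsilon/2)$, contrary to (21).

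## 6 Conclusions

For systems whose component terms have bounded, Lipschitz gradients, we have determined the optimal exponent of $1/\epsilon$ among evaluation bounds that are polynomial in the number of design variables. First, the exponent $7/2$ is attained with full evaluations for every cut-set structure, including problems with a failure probability constraint and a feasible start. Second, it is attained with active evaluations for series systems, and for all Lipschitz, weakly convex sample functions, when the expectation is minimized over a convex set. Third, two components in series already exclude any smaller exponent.

The optimal dependence on $n$ remains open. So does the exponent for fixed $n$ and $m$, since both grow slowly in our example. The bounds concern evaluations and absolute accuracy. They do not address the arithmetic cost of the subproblems or the additional cost of resolving very small failure probabilities.

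## Appendix

The following is a standard covering argument. The parameters $\epsilon$ and $\Lambda$ are as in Sect. 2.

**Proposition 7.1** *Let $V\subset\mathbb R^{2n}$ have diameter at most two, and let $Z(v,w)$ be bounded and 8-Lipschitz in $v\in V$. Put $\sigma(v)^2=E[Z(v,w)^2]$ and $b(v)=\sup_w|Z(v,w)|$. Let $S$ be an independent sample of size $N\ge\Lambda$. There is an absolute constant $C_0$ such that, with probability at least $1-e^{-10\Lambda}$, for all $v\in V$,*

$$|E_S[Z(v,w)]-E[Z(v,w)]|\le C_0\big(\sigma(v)\sqrt{\Lambda/N}+b(v)\Lambda/N\big)+\epsilon^3/1000.$$

*Proof* For a constant $C\ge2$, choose a net in $V$ with mesh $\omega=\epsilon^3/C$ and at most $(6/\omega)^{2n}$ points. Its size is at most $e^{C'\Lambda}$, where $C'=O(\log C)$.

By Bernstein's inequality, the error at a fixed point exceeds $\sigma\sqrt{2t/N}+4bt/(3N)$ with probability at most $2e^{-t}$. Taking $t=(C'+11)\Lambda$ proves the bound on the net, without its last term and with $C_0=O(\log C)$.

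Passing from a nearest net point to $v$ changes the left side by at most $16\omega$, and changes each of $\sigma$ and $b$ by at most $8\omega$. Since $N\ge\Lambda$, the total loss is at most $16(1+C_0)\omega$. This is at most $\epsilon^3/1000$ for a sufficiently large absolute $C$. □
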